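# A Spin Glass Limit for the Covariance Spectrum of an Arbitrary Subset of Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth linear spectral statistic of a sample covariance matrix, such as its log-determinant, stays within $O(1)$ of its Marchenko–Pastur value. This fails when the samples are chosen by a rule that looks at them. We determine exactly how large the effect can be. For $N$ Gaussian vectors of dimension proportional to $N$, the largest deviation over all subsets of a given proportion is $(\mathcal E+o(1))\sqrt N$, where $\mathcal E$ is the ground state energy of an explicit mixed $p$-spin glass with binary spins. The result allows a general population covariance and nonsmooth statistics, and it extends to partitions. We then use it to characterize the global minimizers of the $K$-subspace clustering loss under a low-rank Gaussian mixture model, at a signal-to-noise ratio of order $N^{-1/2}$. Their loss and their confusion matrices are determined by a variational problem over $K\times K$ matrices. This yields a sharp threshold for beating random guessing, an exponential error bound, and the exact amount of class imbalance that the loss tolerates.

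## 1 Introduction

Many procedures in statistics and signal processing depend on data $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^n$ through the eigenvalues of

$$S_\Omega=\frac1N\sum_{i\in\Omega}\mathbf z_i\mathbf z_i^T,\qquad \Omega\subseteq[N].$$

When $\Omega$ is fixed in advance, these eigenvalues are very rigid.

**Fact 1** ([3]). *Let the $\mathbf z_i$ be i.i.d. standard Gaussian vectors, let $n$ and $|\Omega|$ be proportional to $N$, and let $f$ be a polynomial. Then $\operatorname{tr}f(S_\Omega)$ minus its Marchenko–Pastur value converges in distribution to a Gaussian variable, with no normalization.*

In practice $\Omega$ is often the solution of an optimization problem. D-optimal design maximizes $\det S_\Omega$, and the minimum covariance determinant estimator minimizes it. $K$-subspace clustering partitions the data so as to maximize the sum of the leading eigenvalues of the parts. Each procedure searches exponentially many subsets, so Fact 1 says nothing about its output.

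Liu, Wang and Balzano [1] bounded the two extreme eigenvalues of $S_\Omega$ uniformly in $\Omega$. They deduced that global minimizers of the $K$-subspace loss have clustering error $O(\mathrm{SNR}^{-1/3})$ once the signal-to-noise ratio (SNR) exceeds a constant. They also pointed out that a complete description of these minimizers is open. Such a description has to involve the whole spectrum of $S_\Omega$, jointly over all $\Omega$.

### 1.1 Our contributions

We work in the regime where the dimension is proportional to the sample size.

First, we find the extreme values of $\operatorname{tr}f(S_\Omega)$ over all subsets of a given size, up to an error $o(\sqrt N)$. Selection contributes $\sqrt N$ times a spin glass ground state energy; see Theorem 1.

Second, we show that the same Gaussian spin glass governs the maximum over any family of partitions with prescribed part sizes; see Theorem 2.

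Third, we determine the optimal value of the $K$-subspace loss and locate the confusion matrices of its global minimizers when the SNR is of order $N^{-1/2}$. This holds for every fixed $K$, every noise level and all class proportions; see Theorem 3. The transition from random guessing to accurate clustering takes place at this scale; see Corollary 1.

### 1.2 Related Work

**Numerically erasure-robust frames.** Uniform bounds on the extreme eigenvalues of $S_\Omega$ appear in [1, 11, 24], and related bounds follow from [5]. Shmalo [21] found the exponential scale of the worst square submatrix. These results concern single eigenvalues and do not determine the statistics studied here.

**Linear spectral statistics.** Guionnet and Zeitouni [13] proved dimension-free concentration for one matrix. Joint central limit theorems for finitely many overlapping submatrices are due to Borodin [6] for Wigner matrices and to Dumitriu and Paquette [10] for Wishart matrices. We need exponentially many submatrices at once. For this we use the Gaussian comparison method of Chatterjee [7] and of Nourdin, Peccati and Viens [19], together with the Hessian bounds that underlie [8].

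**Spin glasses.** Dembo, Montanari and Sen [9] showed that a spin glass gives the second term of extremal cuts in sparse random graphs. Our expansion has the same form. Parisi-type formulas for spin glasses, including models with constraints, are developed in [2, 14, 25]. Our proofs do not use these formulas.

**Subspace clustering.** Lerman and Zhang [15] studied global minimizers of $\ell_p$ losses for mixtures with outliers. Wang et al. [23] analyzed the convergence of the $K$-subspaces algorithm. The closest result to ours is the error bound of [1] described above.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The upper half-plane is $\mathbb C^+$. The symbols $o_P$ and $O_P$ refer to probability as $N\to\infty$. The constants $c,C>0$ depend only on fixed parameters and may change from line to line.

## 2 Main Results

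### 2.1 The spin glass attached to a spectral statistic

**Assumption 1.** We have $n/N\to y\in(0,\infty)$. The eigenvalues of $\Sigma\in\mathbb R^{n\times n}$ stay in a compact subset of $(0,\infty)$, and $\nu_N=\frac1N\sum_j\delta_{\lambda_j(\Sigma)}$ converges weakly to a measure $\nu$.

We recall the Marchenko–Pastur theorem [22]. For $\rho>0$ and $\zeta\in\mathbb C^+$, there is a unique $v=v_\rho(\zeta)\in\mathbb C^+$ with

$$\zeta=Z_\rho(v):=\rho v+\int\frac{\lambda v}{v-\lambda}\,d\nu(\lambda).\tag{1}$$

The function $-1/v_\rho$ is the Stieltjes transform of $\mu_\rho+(\rho-y)_+\delta_0$, where $\mu_\rho$ has compact support and density $\operatorname{Im}v_\rho/(\pi|v_\rho|^2)$ on $(0,\infty)$. If the $\mathbf z_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and $|\Omega|/N\to\rho$, then the nonzero eigenvalues of $S_\Omega$, each with mass $1/N$, converge to $\mu_\rho$. We write $\mu_{\rho,N}$ for the measure obtained with $\nu_N$ in place of $\nu$.

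Call $f:[0,\infty)\to\mathbb R$ *admissible* if $f(0)=0$ and $f$ is $C^2$ on each of finitely many closed intervals that cover $[0,\infty)$. Kinks are allowed. The centered statistic is

$$T_f(\Omega)=\operatorname{tr}f(S_\Omega)-N\int f\,d\mu_{|\Omega|/N,\,N}.$$

Let $w_\rho(\zeta)\in L^2(\nu)$ be the function $\lambda\mapsto\rho^{-1/2}\lambda/(v_\rho(\zeta)-\lambda)$. The imaginary part of (1) gives $\|w_\rho(\zeta)\|<1$, so $w_\rho$ has boundary values almost everywhere on $\mathbb R$. Define

$$I_f[u]=-\frac1\pi\int_0^\infty f'(x)\operatorname{Im}u(x+i0)\,dx,\qquad b_p(f,\rho)=\sqrt{\frac2p}\;I_f\big[w_\rho^{\otimes p}\big]\in L^2(\nu^{\otimes p}).$$

For $\kappa\in(0,1)$ and independent standard Gaussians $g_{i_1\dots i_p}$, put

$$H(\Omega)=\sum_{p\ge1}\frac{\|b_p(f,\kappa)\|}{|\Omega|^{p/2}}\sum_{i_1,\dots,i_p\in\Omega}g_{i_1\dots i_p}.$$

This is a mixed $p$-spin Hamiltonian whose spins are the indicators $\mathbf 1\{i\in\Omega\}$. On sets of size $m$ its covariance is $\xi(|\Omega\cap\Omega'|/m)$, where $\xi(R)=\sum_p\|b_p(f,\kappa)\|^2R^p$.

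### 2.2 The limit theorem

**Theorem 1.** *Let the $\mathbf z_i$ be i.i.d. $\mathcal N(0,\Sigma)$ under Assumption 1. Let $f$ be admissible and $m/N\to\kappa\in(0,1)$. Then $\xi(1)<\infty$, the ground state energy*

$$\mathcal E=\lim_{N\to\infty}N^{-1/2}\,\mathbb E\max_{|\Omega|=m}H(\Omega)$$

*exists, and*

$$\max_{|\Omega|=m}T_f(\Omega)=\mathcal E\sqrt N+o_P(\sqrt N),\qquad \min_{|\Omega|=m}T_f(\Omega)=-\mathcal E\sqrt N+o_P(\sqrt N).$$

The proof is in Appendix A. We add two comments.

- For $\Sigma=I$, expand $f(\kappa+y+2\sqrt{\kappa y}\cos\vartheta)=\sum_p\hat f_p\cos p\vartheta$. The substitution $v=1+\sqrt{y/\kappa}\,e^{i\vartheta}$ gives $\xi(R)=\frac12\sum_pp\hat f_p^2R^p$. Thus the $p$-th Chebyshev polynomial corresponds to the pure $p$-spin model.
- Since $\xi(R)\le\xi(1)R$, Slepian's inequality gives $\mathcal E\ge\sqrt{\xi(1)/\kappa}\;\Phi'(\Phi^{-1}(\kappa))$, where $\Phi$ is the standard normal distribution function. So $\mathcal E>0$ whenever $\xi(1)>0$.

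**Example 1** (D-optimal design and minimum covariance determinant). Let $\Sigma=I$ and $y<\kappa$. By [24], there is $c>0$ such that $\min_{|\Omega|=m}\lambda_{\min}(S_\Omega)\ge c$ with probability tending to one. We may therefore modify the logarithm near $0$ and apply Theorem 1. The largest and smallest values of $\log\det S_\Omega$ are

$$N\int\log x\,d\mu_{m/N,N}\pm\mathcal E\sqrt N+o_P(\sqrt N),\qquad\text{with}\quad \xi(R)=-2\log(1-yR/\kappa).$$

**Why a union bound is not enough.** A union bound gives the order $\sqrt N$ but not the constant, even when it uses the exact variance. For $f(x)=x$ and $\kappa=1/2$ it gives $\sqrt{2\xi(1)\log2}$, while $\mathcal E=\sqrt{\xi(1)/\pi}$. The constant matters in Section 4, where the signal also has order $\sqrt N$.

## 3 Extension to Partitions

Fix $K\ge2$, admissible functions $f_1,\dots,f_K$, and positive numbers $\rho_1,\dots,\rho_K$ with sum one. Put $b_p^k=b_p(f_k,\rho_k)$. Let the $g_{i_1\dots i_p}$ now be independent isonormal Gaussian processes on $L^2(\nu^{\otimes p})$. For an ordered partition $C=(C_1,\dots,C_K)$ of $[N]$, define

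$$H(C)=\sum_{k=1}^K\sum_{p\ge1}|C_k|^{-p/2}\sum_{i_1,\dots,i_p\in C_k}g_{i_1\dots i_p}(b_p^k).\tag{2}$$

Its covariance is

$$\mathbb EH(C)H(C')=\sum_{k,k'}\sum_{p\ge1}\langle b_p^k,b_p^{k'}\rangle\left(\frac{|C_k\cap C'_{k'}|}{\sqrt{|C_k||C'_{k'}|}}\right)^p.\tag{3}$$

**Theorem 2.** *Let the $\mathbf z_i$ be as in Theorem 1. Let $\mathcal A_N$ be any nonempty deterministic family of partitions with part sizes $m_1,\dots,m_K$, where $m_k/N\to\rho_k$. Then*

$$\max_{C\in\mathcal A_N}\sum_kT_{f_k}(C_k)=\mathbb E\max_{C\in\mathcal A_N}H(C)+o_P(\sqrt N).$$

Given a reference partition $C^\star$ of $[N]$, the *type* of $C$ is the confusion matrix $Q_{kl}=|C_k\cap C_l^\star|/N$.

**Proposition 1.** *Suppose that $\langle b_p^k,b_p^{k'}\rangle\ge0$ for all $k,k'$ and all $p\ge2$. If types $Q_N$ converge to a matrix $Q$ with row sums $\rho_k$, then*

$$\mathcal E(Q)=\lim_{N\to\infty}N^{-1/2}\,\mathbb E\max_{C\text{ of type }Q_N}H(C)$$

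*exists and does not depend on the sequence.*

Both statements are proved in Appendix A.

## 4 Application to K-Subspace Clustering

### 4.1 Problem Setup and Formulation

In the low-rank Gaussian mixture model, $[N]$ is divided into classes $C_1^\star,\dots,C_K^\star$. For $i\in C_l^\star$ we observe $\mathbf z_i=U_l^\star\mathbf a_i+\mathbf e_i$. Here $U_l^\star\in\mathbb R^{n\times d}$ has orthonormal columns, and the vectors $\mathbf a_i\sim\mathcal N(0,I_d)$ and $\mathbf e_i\sim\mathcal N(0,\delta^2I_n)$ are all independent. The $K$-subspace problem is

$$F_{\min}=\min_{U,C}\sum_{k=1}^K\sum_{i\in C_k}\|\mathbf z_i-U_kU_k^T\mathbf z_i\|^2\quad\text{subject to}\quad U_k^TU_k=I_d.\tag{4}$$

The cluster sizes are unconstrained. The clustering error $\ell$ is the fraction of misassigned points under the best relabeling. It is a continuous function of the type. Write $\Pi_l=U_l^\star U_l^{\star T}$.

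**Assumption 2.** The parameters $K\ge2$ and $\delta>0$ are fixed. We have $|C_l^\star|/N\to\alpha_l>0$, $n/N\to y<\infty$, and $d/N\to\beta$ with $0<\beta<\min\{y,1/K\}$. For $l\ne l'$,

$$\|\Pi_l-\Pi_{l'}\|\to0,\qquad\frac{d-\|U_l^{\star T}U_{l'}^\star\|_F^2}{\sqrt N}\to\Lambda_{ll'}\in[0,\infty).$$

The condition $\beta<1/K$ excludes the trivial case, since $F_{\min}=0$ when $N\le Kd$. Put $\Lambda_{\min}=\min_{l\ne l'}\Lambda_{ll'}$. The SNR of [1] then equals $(\Lambda_{\min}+o(1))/(\beta\delta\sqrt N)$.

We use the objects of Section 2 with $\Sigma=\Pi_1+\delta^2I$. The measure $\nu$ has mass $\beta$ at $\lambda_1=1+\delta^2$ and mass $y-\beta$ at $\lambda_2=\delta^2$. Set

$$c_1=\beta\lambda_1^2,\qquad c_2=(y-\beta)\lambda_2^2,\qquad\rho_c=\big(c_1^{1/3}+c_2^{1/3}\big)^3,\qquad\rho_*=\min\{\rho_c,1/K\}.$$

The number $\rho_c$ is the cluster proportion at which the top $d$ sample eigenvalues separate from the others. Define $\phi(0)=0$ and

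$$\phi(\rho)=\inf_{s>0}\Big\{\beta s+\int(x-s)_+\,d\mu_\rho\Big\}.$$

Let $\phi_N$ be the same function with $(d/N,n/N)$ in place of $(\beta,y)$. For $\rho>\beta$, choose $t_\rho$ with $\mu_\rho((t_\rho,\infty))=\beta$, and put

$$f_\rho(x)=(x-t_\rho)_+,\qquad r_\rho=\frac1{(v_\rho-\lambda_1)(v_\rho-\lambda_2)},\qquad\tau(\rho)=I_{f_\rho}[r_\rho].$$

### 4.2 Global Optimality of the Loss Function

Let $\mathcal Q$ be the set of nonnegative $K\times K$ matrices with column sums $\alpha_l$ whose row sums $\rho_k$ are all at least $\rho_*$. For $Q\in\mathcal Q$, let $\mathcal E(Q)$ be the ground state energy of Proposition 1 with $f_k=f_{\rho_k}$, and define

$$\mathcal G(Q)=\mathcal E(Q)-\sum_k\frac{\tau(\rho_k)}{\rho_k^2}\sum_{l<l'}\Lambda_{ll'}Q_{kl}Q_{kl'}.$$

The first term is what a partition can gain by fitting noise. The second is what it loses by mixing classes.

**Theorem 3.** *Under Assumption 2, $\mathcal G$ is well defined and attains its maximum on $\mathcal Q$. In probability,*

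$$N^{-3/2}\Big(\sum_i\|\mathbf z_i\|^2-F_{\min}-KN^2\phi_N(1/K)\Big)\to\max_{\mathcal Q}\mathcal G.$$

*Moreover, the largest distance from the type of a global minimizer of (4) to the set $\arg\max_{\mathcal Q}\mathcal G$ tends to zero in probability.*

**Corollary 1.** *Under Assumption 2, every global minimizer has the following properties.*

*(i) If $\min_l\alpha_l\ge\rho_*$, then $\ell\le\exp(1-c\Lambda_{\min}^2)+o_P(1)$, where $c>0$ does not depend on the $\Lambda_{ll'}$. If $\min_l\alpha_l<\rho_*$, then $\ell\ge\rho_*-\min_l\alpha_l-o_P(1)$ for all values of the $\Lambda_{ll'}$.*

*(ii) Let $K=2$, $\alpha_1=\alpha_2$ and $\Lambda=\Lambda_{12}$. There is a threshold $\Lambda_c$ with*

$$4\delta^2(1+\delta^2)\sqrt{\beta(y-\beta)}\le\Lambda_c<\infty$$

*such that $\ell\to1/2$ in probability if $\Lambda<\Lambda_c$, and $\ell\le1/2-c(\Lambda)+o_P(1)$ with $c(\Lambda)>0$ if $\Lambda>\Lambda_c$.*

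*(iii) In (ii), suppose also that $\rho_c\ge1/2$. Let $\xi$ correspond to $f_{1/2}$ and $\kappa=1/2$, and put $\tau=\tau(1/2)$. Let $\mathcal P(h)$ be the ground state energy of the Ising spin glass on $\{\pm1\}^N$ with mixture $2\xi(\frac{1+R}2)+2\xi(\frac{1-R}2)$ and external field $h$. Then $1-2\ell$ approaches, in probability, the set of maximizers of*

$$q\mapsto\mathcal P(\Lambda\tau q)-\Lambda\tau q^2/2.$$

The function $\mathcal P$ is computed by the zero-temperature Parisi formula [2], applied to truncations of the mixture.

### 4.3 Proof Outline

Let $\operatorname{KF}(S)$ be the sum of the $d$ largest eigenvalues of $S$. Minimizing over $U$ first gives

$$F_{\min}=\sum_i\|\mathbf z_i\|^2-N\max_C\sum_k\operatorname{KF}(S_{C_k}),\qquad\operatorname{KF}(S)=\min_s\{ds+\operatorname{tr}(S-s)_+\}.\tag{5}$$

We show that $s$ can be frozen at $t_\rho$ for all subsets at once. This turns the objective into a sum of linear spectral statistics. The next proposition accounts for the differences between the classes.

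**Proposition 2.** *Suppose that Assumption 2 holds. Let types $Q_N$ converge to a matrix $Q$ with positive row sums $\rho_k$, and let the $f_k$ be admissible. With both maxima taken over partitions of type $Q_N$,*

$$\max_C\sum_kT_{f_k}(C_k)=\mathbb E\max_CH(C)-\sqrt N\sum_k\frac{I_{f_k}[r_{\rho_k}]}{\rho_k^2}\sum_{l<l'}\Lambda_{ll'}Q_{kl}Q_{kl'}+o_P(\sqrt N).$$

The cluster sizes are constrained by the leading term $N\sum_k\phi(\rho_k)$. The required properties of the limiting quantities are as follows.

**Proposition 3.** *(i) The function $\phi$ is concave on $[0,\infty)$, strictly concave on $[\beta,\rho_c]$, and affine on $[\rho_c,\infty)$.*

*(ii) We have $\tau(\rho)>0$ for $\rho>\beta$, and $\tau(\rho)=\rho-c_1-c_2$ for $\rho\ge\rho_c$.*

*(iii) If $\rho,\rho'\ge\rho_c$ and $p\ge2$, then $\langle b_p(f_\rho,\rho),b_p(f_{\rho'},\rho')\rangle\ge0$.*

For $Q\in\mathcal Q$, either all row sums are equal or all are at least $\rho_c$. Part (iii) therefore shows that Proposition 1 applies. The details are in Appendix B.

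## 5 Conclusions and Limitations

At the scale $\sqrt N$, optimizing a spectral statistic over subsets of Gaussian vectors is equivalent to finding the ground state of an explicit spin glass. This gives the exact effect of data-dependent selection on such statistics, and it characterizes the global minimizers of the $K$-subspace loss in the critical window.

The proofs require Gaussian data and proportional dimensions. Theorem 3 also requires a common noise level and principal angles that tend to zero, so it answers the question of [1] in this regime only. We do not prove that the maximizer of $\mathcal G$ is unique up to relabeling, and we make no claim about efficient algorithms.

---

# Appendices

## A Proofs for Sections 2 and 3

Gradients and Lipschitz constants refer to the standard Gaussian vectors that generate the data. The standard facts (G1)–(G4) are stated in Appendix C.

Fix $B$ so large that $\|S_{[N]}\|\le B$ with probability at least $1-e^{-cN}$, and that all the measures $\mu_{\rho,N}$ with $\rho\le1$ are supported in $[0,B-1]$. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,B]$. Since $S_\Omega\preceq S_{[N]}$, on this event $T_f(\Omega)=T_{f\chi}(\Omega)$ for every $\Omega$.

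Let $X$ have rows $\mathbf z_i^T/\sqrt N$ for $i\in\Omega$, and put

$$\mathcal X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad\varphi(s)=f(s^2).$$

Then $\operatorname{tr}f(S_\Omega)=\frac12\operatorname{tr}\varphi(\mathcal X)$. The gradient of $\operatorname{tr}\varphi(\mathcal X)$ with respect to $\mathcal X$ is $\varphi'(\mathcal X)$, and $\|\varphi'(\mathcal X)-\varphi'(\mathcal Y)\|_F\le\|\varphi''\|_\infty\|\mathcal X-\mathcal Y\|_F$. Hence, for smooth $f$ with compact support,

$$\|\nabla\operatorname{tr}f(S_\Omega)\|\le C,\qquad\nabla\operatorname{tr}f(S_\Omega)\text{ is }(C/N)\text{-Lipschitz}.\tag{6}$$

The first bound also holds for admissible $f$ with compact support. Both bounds hold in the mixture model as well.

### A.1 Comparison with a Gaussian process

The following lemma combines the ideas of [7, 8, 19].

**Lemma 1.** *Let $(F_a)_{a\in\mathcal A}$ be finitely many centered functions of a standard Gaussian vector. Suppose that $\|\nabla F_a\|\le L_1$ and that $\nabla F_a$ is $L_2$-Lipschitz. Let $(G_a)$ be a centered Gaussian vector whose covariances differ from those of $(F_a)$ by at most $\varepsilon$. Then, with $D=\log(2|\mathcal A|)$,*

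$$\big|\mathbb E\max_aF_a-\mathbb E\max_aG_a\big|\le2\sqrt{D\big(\varepsilon+4L_1L_2\sqrt D\big)}.$$

*Proof.* Let $\mathbf g'$ be an independent copy of the underlying vector $\mathbf g$, and define

$$\Gamma_{aa'}(\mathbf g)=\int_0^1\mathbb E_{\mathbf g'}\big\langle\nabla F_a(t\mathbf g+\sqrt{1-t^2}\,\mathbf g'),\nabla F_{a'}(\mathbf g)\big\rangle\,dt.$$

By (G2), $\mathbb EF_a\Psi(F)=\sum_{a'}\mathbb E\,\Gamma_{aa'}\partial_{a'}\Psi(F)$ for smooth Lipschitz $\Psi$. In particular, $\mathbb E\Gamma_{aa'}=\mathbb EF_aF_{a'}$. Each $\Gamma_{aa'}$ is $2L_1L_2$-Lipschitz, so (G1) gives

$$\mathbb E\max_{a,a'}|\Gamma_{aa'}-\mathbb EG_aG_{a'}|\le\varepsilon+4L_1L_2\sqrt D=:\varepsilon'.$$

Let $\Psi(x)=\theta^{-1}\log\sum_ae^{\theta x_a}$. Then $0\le\Psi-\max\le D/\theta$ and $\sum_{a,a'}|\partial_a\partial_{a'}\Psi|\le2\theta$. Take $G$ independent of $F$. Integration by parts gives

$$\Big|\frac d{du}\mathbb E\Psi(\sqrt uF+\sqrt{1-u}\,G)\Big|=\frac12\Big|\sum_{a,a'}\mathbb E(\Gamma_{aa'}-\mathbb EG_aG_{a'})\,\partial_a\partial_{a'}\Psi\Big|\le\theta\varepsilon'.$$

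The expected maxima therefore differ by at most $\theta\varepsilon'+D/\theta$. Optimize over $\theta$. ∎

In our applications $D=O(N)$ and $L_1L_2=O(1/N)$. The error is then $o(\sqrt N)$ as soon as $\varepsilon\to0$.

### A.2 The covariance

The next formula is in [10] for $\Sigma=I$ and in [3] for $\Omega=\Omega'$.

**Lemma 2.** *Let $f,h$ be polynomials vanishing at $0$. Let $|\Omega|/N\to\rho$ and $|\Omega'|/N\to\rho'$, with $\rho,\rho'\in(0,1)$. Uniformly in $R=|\Omega\cap\Omega'|/\sqrt{|\Omega||\Omega'|}$,*

$$\operatorname{Cov}\big(\operatorname{tr}f(S_\Omega),\operatorname{tr}h(S_{\Omega'})\big)=\sum_p\langle b_p(f,\rho),b_p(h,\rho')\rangle R^p+o(1).$$

*Moreover, every admissible $f$ satisfies*

$$\sum_pp\,\|b_p(f,\rho)\|^2\le C\int xf'(x)^2\,d\mu_\rho.\tag{7}$$

*Proof.* Wick's formula writes $\operatorname{Cov}(\operatorname{tr}S_\Omega^a,\operatorname{tr}S_{\Omega'}^b)$ as $N^{-a-b}$ times a sum over connected maps with two vertices and $a+b$ edges. The faces are of two kinds, which alternate around each vertex.

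- A *sample face* contributes $|\Omega|$, $|\Omega'|$ or $|\Omega\cap\Omega'|$, according to the vertices it touches.
- A *coordinate face* with $j$ sides contributes $\operatorname{tr}\Sigma^j$.

By Euler's formula there are at most $a+b$ faces, with equality only on the sphere. All other maps contribute $O(1/N)$.

On the sphere, the edges joining the two vertices bound $2p$ sectors of alternating kinds, for some $p\ge1$. The remaining edges form noncrossing pairings inside the gaps between these edges at each vertex.

Use the formal series $L_\Omega(\zeta)=\sum_{a\ge1}\operatorname{tr}S_\Omega^a/(a\zeta^a)$. Summing over the noncrossing pairings in one gap gives a weight $\mathsf A(\lambda)$ for a coordinate gap and a weight $\mathsf B$ for a sample gap. Splitting a pairing into its outermost arcs gives

$$\mathsf A(\lambda)=(\zeta/\lambda-\rho\mathsf B)^{-1},\qquad\mathsf B=\Big(1-\int\mathsf A\,d\nu\Big)^{-1}.$$

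With $v=\zeta/(\rho\mathsf B)$ these equations become (1), and $\mathsf A\mathsf B=w_\rho/\sqrt\rho$.

The factor $1/a$ in $L_\Omega$ removes the choice of a starting point and leaves a factor $1/p$ at each vertex. The free ends can be matched in $2p$ ways, by $p$ rotations and two orientations. Hence, coefficient by coefficient,

$$\operatorname{Cov}\big(L_\Omega(\zeta),L_{\Omega'}(\zeta')\big)=\sum_p\frac2p\Big(R\int w_\rho(\zeta)\,w_{\rho'}(\zeta')\,d\nu\Big)^p+o(1).$$

Now $\operatorname{tr}f(S_\Omega)=\frac1{2\pi i}\oint f'L_\Omega\,d\zeta$. Since $w_\rho$ is bounded, collapsing the contour onto the real axis gives $\frac1{2\pi i}\oint f'w_\rho^{\otimes p}\,d\zeta=I_f[w_\rho^{\otimes p}]$. This proves the first claim.

For (7), let $F_\Omega=\operatorname{tr}f(S_\Omega)$ and $|\Omega|=|\Omega'|$. Condition on the shared samples and apply the Poincaré inequality to the others. By symmetry,

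$$\operatorname{Var}F_\Omega-\operatorname{Cov}(F_\Omega,F_{\Omega'})\le(1-R)\,\mathbb E\|\nabla F_\Omega\|^2,\qquad\|\nabla F_\Omega\|^2\le\frac CN\operatorname{tr}\big(S_\Omega f'(S_\Omega)^2\big).\tag{8}$$

Letting $N\to\infty$ and then $R\uparrow1$ proves (7) for polynomials. For admissible $f$, approximate $f'$ boundedly and almost everywhere on $[0,B]$ by polynomials. Each $b_p$ converges, and Fatou's lemma applies. ∎

### A.3 The mean and the remainder

In this subsection $|\Omega|/N\to\rho\in(0,1]$.

**Lemma 3.** *If $f$ is admissible with compact support, then $\mathbb ET_f(\Omega)=o(\sqrt N)$. This is uniform over $f=(x-s)_+\chi$ with $s$ in a compact subset of $(0,\infty)$.*

*Proof.* We interpolate between two independent copies of the model and one model of twice the size, in the spirit of [4]. Diagonalize $\Sigma$. Take two copies of every row index and every column index, and mark them by signs $\epsilon=\pm1$. For $u\in[0,1]$, let $X_u$ have independent centered Gaussian entries with variances $\lambda_j(1+u\epsilon_i\epsilon_j)/(2N)$. Put $U(t)=e^{it\mathcal X_u}$.

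Gaussian interpolation and Duhamel's formula give

$$\frac d{du}\mathbb E\operatorname{tr}U(t)=-\frac t{2N}\int_0^t\mathbb E\Big[Y_1(s)Y_2(t-s)+\sum_{i,j}\lambda_j\epsilon_i\epsilon_jU_{ij}(s)U_{ij}(t-s)\Big]ds.$$

Here $i$ runs over rows, $j$ runs over columns, $Y_1=\sum_i\epsilon_iU_{ii}$ and $Y_2=\sum_j\lambda_j\epsilon_jU_{jj}$.

Exchanging the two copies shows that $\mathbb EY_1=\mathbb EY_2=0$. The Poincaré inequality then gives $\mathbb E|Y_1(s)|^2+\mathbb E|Y_2(s)|^2\le Cs^2$. The double sum is $O(N)$ because $U$ is unitary. The derivative is therefore $O(t^2+t^4/N)$.

Repeat the doubling and normalize by the number of copies. The errors are geometrically summable, and the models converge to the Marchenko–Pastur law with parameters $|\Omega|/N$ and $\nu_N$. Thus $\mathbb E\operatorname{tr}e^{it\mathcal X}$ differs from its Marchenko–Pastur value by $O(t^2+t^4/N)$.

Since $\varphi''$ is a finite measure, $|\hat\varphi(t)|\le C/t^2$. Let $\varphi_\eta$ be the convolution of $\varphi$ with an even smooth bump of width $\eta=A/\sqrt N$, where $A\ge1$ is fixed. By Fourier inversion, the error for $\varphi_\eta$ is at most

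$$C(\eta^{-1}+\eta^{-3}/N)\le C\sqrt N/A.$$

The difference $\varphi-\varphi_\eta$ is $O(\eta)$ within distance $\eta$ of a kink and $O(\eta^2)$ elsewhere. The kinks are away from $0$, and $\mu_\rho$ has no atoms. So both the expected number of eigenvalues near the kinks and its Marchenko–Pastur counterpart are $o(N)$. This difference contributes $o(\sqrt N)$. Finally let $A\to\infty$. ∎

**Lemma 4.** *Let $\omega\in C_c^\infty(\mathbb R)$ satisfy $\int x\omega\,d\mu_\rho<\varepsilon^4$. For all large $N$, every compactly supported admissible $h$ with $(h')^2\le\omega$ satisfies*

$$\mathbb P\big(|T_h(\Omega)-\mathbb ET_h(\Omega)|>\varepsilon\sqrt N\big)\le2e^{-cN/\varepsilon^2},$$

*where $c$ depends only on $\sup_N\|\Sigma\|$.*

*Proof.* Put $W=\operatorname{tr}(S_\Omega\,\omega(S_\Omega))$. It is $O(1)$-Lipschitz by (6), and $\mathbb EW/N\to\int x\omega\,d\mu_\rho$. For fixed $s$ and large $N$, the gradient bound in (8) and (G1) give

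$$\mathbb Ee^{\pm s\sqrt N(T_h-\mathbb ET_h)}\le\mathbb Ee^{Cs^2W}\le e^{Cs^2\mathbb EW+O(1)}\le e^{Cs^2\varepsilon^4N}.$$

Apply Markov's inequality with $s=1/(2C\varepsilon^3)$. ∎

### A.4 Proof of Theorem 2

First let the $f_k$ be polynomials, and put $F_C=\sum_kT_{f_k\chi}(C_k)$. The cutoff changes means and covariances by $o(1)$. The $F_C$ have a common mean, which is $o(\sqrt N)$ by Lemma 3. By Lemma 2 their covariances agree with (3) up to a uniform $o(1)$.

Since $|\mathcal A_N|\le K^N$, Lemma 1 and (6) give $\mathbb E\max F_C=\mathbb E\max H(C)+o(\sqrt N)$. The maximum of the $F_C$ is $O(1)$-Lipschitz, so it has bounded variance. This proves the theorem for polynomials.

Now let the $f_k$ be admissible, and fix a small $\varepsilon>0$. On $[0,\infty)\cap\operatorname{supp}\chi$, approximate $f_k'$ by uniformly bounded polynomials, locally uniformly away from the kinks. Since $\mu_{\rho_k}$ has no atoms, we obtain a polynomial $\tilde f_k$ with $\tilde f_k(0)=0$ such that $h_k=(f_k-\tilde f_k)\chi$ satisfies the hypothesis of Lemma 4.

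Lemmas 3 and 4, with a union bound over $2^N$ sets, give

$$\max_{|\Omega|=m_k}|T_{h_k}(\Omega)|\le2\varepsilon\sqrt N\quad\text{with probability at least }1-e^{-cN/\varepsilon^2}.\tag{9}$$

By (7), replacing $f_k$ by $\tilde f_k$ changes each $H(C)$ by a Gaussian variable of variance $O(\varepsilon^4)$. It therefore changes $\mathbb E\max H$ by $O(\varepsilon^2\sqrt N)$. Let $\varepsilon\to0$. ∎

### A.5 Proofs of Proposition 1 and Theorem 1

We follow Guerra and Toninelli [12]. Keep the vectors $b_p^k$ fixed, and write $e(N,Q_N)$ for $N^{-1/2}\mathbb E\max H$ over type $Q_N$.

Split $jM$ points into $j$ blocks of size $M$, and consider the partitions that have type $Q_M$ in every block. On these partitions, compare $H$ with $j^{-1/2}$ times the sum of $j$ independent Hamiltonians of size $M$. The variances agree. By hypothesis, (3) is a convex function of the overlaps, so $H$ has the smaller covariances. Slepian's inequality (G3) gives

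$$e(jM,Q_M)\ge e(M,Q_M).$$

Next suppose that $NQ_N$ and $N'Q'_{N'}$ differ entrywise by at most $\varepsilon N$. A partition of either type can be turned into one of the other type by inserting, deleting or moving $O(\varepsilon N)$ points. This changes the overlaps by $O(\varepsilon)$. The power series in (3) are uniformly continuous on $[0,1]$ by (7). Lemma 1 with $L_2=0$ shows that $|e(N,Q_N)-e(N',Q'_{N'})|$ tends to zero with $\varepsilon$, uniformly in $N$.

Apply both facts with $j=\lfloor N/M\rfloor$. Letting $N\to\infty$ and then $M\to\infty$ gives

$$\liminf_Ne(N,Q_N)\ge\limsup_Me(M,Q_M).$$

The second fact also shows that the limit does not depend on the sequence. This proves Proposition 1.

For Theorem 1, take $K=2$, $f_1=\pm f$, $f_2=0$, and a reference partition with a single class. ∎

## B Proofs for Section 4

Let $\mathbb P$ be the law of the mixture, and let $\mathbb P_0$ be the law of i.i.d. $\mathcal N(0,\Sigma)$ data. Put $\Delta_l=\Pi_l-\Pi_1$. Class $l$ has covariance $\Sigma_l=\Sigma+\Delta_l$, and

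$$\|\Delta_l\|\to0,\qquad\operatorname{tr}\Delta_l=0,\qquad-2\operatorname{tr}(\Delta_l\Pi_1)=\|\Delta_l\|_F^2=O(\sqrt N).\tag{10}$$

### B.1 A change of measure

**Lemma 5.** *Every event $\mathcal B$ that depends only on the Gram matrix of the data satisfies $\mathbb P(\mathcal B)\le e^{CN}\,\mathbb P_0(\mathcal B)^{1/2}$.*

*Proof.* Let $O=\operatorname{diag}(O_1,O_2)$ be Haar distributed on $SO(d)\times SO(n-d)$, acting on the two eigenspaces of $\Sigma$. Rotating all the data by $O$ does not change $\mathbb P(\mathcal B)$. By the Cauchy–Schwarz inequality, it suffices to show that the likelihood ratio $L$ of the rotated law satisfies $\mathbb E_0L^2\le e^{CN}$.

Put $E_l=\Sigma^{-1/2}\Delta_l\Sigma^{-1/2}$. A Gaussian integral gives

$$\mathbb E_0L^2=\mathbb E_O\prod_l\det(I-E_lOE_lO^T)^{-|C_l^\star|/2}.$$

For $\|A\|\le1/2$ we have $-\log\det(I-A)\le\operatorname{tr}A+\|A\|_F^2$. Write $E=E_l$ in blocks. By (10), the blocks $E_{11}\preceq0$ and $E_{22}\succeq0$ have traces $O(\sqrt N)$. Thus

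$$-\log\det(I-EOEO^T)\le\|EOE\|_F^2+\sum_{j=1}^2\big\||E_{jj}|^{1/2}O_j|E_{jj}|^{1/2}\big\|_F^2+2\operatorname{tr}(E_{21}O_1E_{12}O_2^T).$$

By Hölder's inequality, it suffices to show that $\mathbb E\exp(C'N\cdot\text{term})\le e^{O(N)}$ for each term and each fixed $C'$. For the last term, integrating over $O_2$ with (G4) gives at most $\exp(CN\|E_{21}O_1E_{12}\|_F^2)$.

It remains to treat $Y=\|A_1OA_2\|_F$ with $\|A_j\|=o(1)$ and $\|A_j\|_F^2=O(\sqrt N)$. This function is $o(1)$-Lipschitz, and

$$\mathbb EY^2\le C\|A_1\|_F^2\|A_2\|_F^2/N=O(1).$$

Hence (G4) gives $\mathbb Ee^{C'NY^2}\le e^{O(N)}$. ∎

Consequently (9) also holds under $\mathbb P$, for small $\varepsilon$ and with a smaller $c$. In the same way, (6), (G1), Lemma 3 and Lemma 5 show that, under $\mathbb P$,

$$\max_{|\Omega|=m}|T_f(\Omega)|=O_P(\sqrt N)\tag{11}$$

for every admissible $f$, whenever $m/N\to\rho\in(0,1]$.

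### B.2 Proof of Proposition 2

The bound (9) holds under $\mathbb P$. Also, $I_f[r_\rho]$ is a fixed multiple of one coordinate of $b_2(f,\rho)$, so it is controlled by (7). The approximation argument of Section A.4 therefore reduces the proposition to polynomials. For these we only need to compute means and covariances.

In the Wick expansion, each sample face now has a class. A coordinate face contributes $\operatorname{tr}(\Sigma_{l_1}\cdots\Sigma_{l_j})$, where $l_1,\dots,l_j$ are the classes of the adjacent sample faces. Expanding in the $\Delta_l$ and using (10) gives

$$\operatorname{tr}(\Sigma_{l_1}\cdots\Sigma_{l_j})=\operatorname{tr}\Sigma^j+O(\sqrt N).\tag{12}$$

So the limiting covariances are the same as under $\mathbb P_0$.

For the mean, let $|\Omega|/N\to\rho$, and suppose that a fraction $\theta_l$ of $\Omega$ lies in class $l$. Put $\bar\Pi=\sum_l\theta_l\Pi_l$ and $\bar\Sigma=\bar\Pi+\delta^2I$.

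The expectation $\mathbb E\operatorname{tr}S_\Omega^a$ is a sum over one-vertex maps, and the nonplanar ones contribute $O(1)$. In a planar map, expand the product of the face weights using (12). Terms in which two or more faces deviate from $\operatorname{tr}\Sigma^j$ also contribute $O(1)$.

The dual of a planar one-vertex map is a tree. Hence the sample faces adjacent to a given coordinate face are distinct. Averaging over their classes turns the deviation of that face into $\operatorname{tr}\bar\Sigma^j-\operatorname{tr}\Sigma^j$. It follows that

$$\mathbb ET_f(\Omega)=\operatorname{tr}\psi(\bar\Sigma)-\operatorname{tr}\psi(\Sigma)+o(\sqrt N),\tag{13}$$

where the polynomial $\psi$ is the first variation of $\nu\mapsto\int f\,d\mu_\rho$.

To find $\psi$, note that for large $\zeta$ and $v=v_\rho(\zeta)$,

$$\int\log(1-x/\zeta)\,d\mu_\rho=\int\log(1-\lambda/v)\,d\nu+\rho\log(\rho v/\zeta)+\zeta/v-\rho.$$

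Indeed, the right side is stationary in $v$ by (1). Both sides vanish at infinity and have $\zeta$-derivative $1/v-\rho/\zeta$. Stationarity in $v$ now gives

$$\psi(\lambda)=-\frac1{2\pi i}\oint f'\log(1-\lambda/v)\,d\zeta.$$

Since $\lambda_1-\lambda_2=1$, we obtain $\psi'(\lambda_1)-\psi'(\lambda_2)=I_f[r_\rho]$.

The matrix $\bar\Pi$ has $d$ eigenvalues in $[1-o(1),1]$ and $n-d$ eigenvalues in $[0,o(1)]$. Its trace is $d$. So the total deficit $\sigma$ of the first group equals the sum of the second group, and

$$(2-o(1))\,\sigma=\operatorname{tr}(\bar\Pi-\bar\Pi^2)=2\sum_{l<l'}\theta_l\theta_{l'}\big(d-\|U_l^{\star T}U_{l'}^\star\|_F^2\big).$$

Therefore (13) equals

$$-\sqrt N\,I_f[r_\rho]\sum_{l<l'}\theta_l\theta_{l'}\Lambda_{ll'}+o(\sqrt N).$$

For the part $C_k$ we have $\theta_l\to Q_{kl}/\rho_k$. Sum over $k$ and apply Lemma 1 as in Section A.4. ∎

### B.3 Proof of Proposition 3

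Here

$$Z_\rho(v)=\rho v+\int\lambda\,d\nu+\frac{c_1}{v-\lambda_1}+\frac{c_2}{v-\lambda_2}.$$

The function $v_\rho$ maps $\mathbb C^+$ onto $\{v\in\mathbb C^+:\sum_jc_j/|v-\lambda_j|^2<\rho\}$. The density of $\mu_\rho$ is thus positive exactly on the image under $Z_\rho$ of the curve

$$\sum_j\frac{c_j}{|v-\lambda_j|^2}=\rho,\qquad\operatorname{Im}v>0.$$

This curve is a graph over the set $\{a\in\mathbb R:\sum_jc_j/(a-\lambda_j)^2>\rho\}$. On it $\operatorname{Re}Z_\rho'>0$, so $\operatorname{Re}v_\rho(x)$ increases with $x$.

The minimum of $\sum_jc_j/(a-\lambda_j)^2$ over $(\lambda_2,\lambda_1)$ is $\rho_c$. Let $a_*$ be the minimizer. The curve has one arc if $\rho<\rho_c$ and two arcs if $\rho\ge\rho_c$. At $\rho=\rho_c$ the two arcs touch at $a_*$.

Suppose that $\rho\ge\rho_c$. The right arc and its reflection enclose $\lambda_1$, but not $\lambda_2$ or $0$. As in [17], integrals over the corresponding part of the spectrum are residues. Its mass is $\operatorname{Res}_{\lambda_1}Z_\rho'/v=\beta$, so it is exactly the part above $t_\rho$. Hence

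$$\phi(\rho)=\operatorname{Res}_{\lambda_1}\frac{Z_\rho^2}{2v^2},\qquad I_{f_\rho}[u(v_\rho)]=\operatorname{Res}_{\lambda_1}uZ_\rho'\tag{14}$$

for real rational functions $u$ with poles only at $\lambda_1$ and $\lambda_2$.

**Part (i).** By (14), $\phi$ is affine on $[\rho_c,\infty)$ with slope $c_1/\lambda_1$.

Let $\beta<\rho<\rho_c$, and put $J(\rho,t)=\int(x-t)_+\,d\mu_\rho$. The density is positive near $t_\rho$. For such $t$, write $v_\rho(t)=v_0=|v_0|e^{i\vartheta}$ with $0<\vartheta<\pi$. Integration by parts gives

$$J(\rho,t)=\frac1{4\pi i}\int_{\bar v_0}^{v_0}\frac{(Z_\rho(v)-t)^2}{v^2}\,dv,$$

along a path that crosses the real axis only to the right of $\lambda_1$. The integrand vanishes to second order at the endpoints, so they do not contribute to the first two derivatives. Since $\partial_\rho Z_\rho=v$,

$$J_{\rho\rho}=\frac{|v_0|\sin\vartheta}\pi,\qquad J_{\rho t}=-\frac\vartheta\pi,\qquad J_{tt}=\frac{\sin\vartheta}{\pi|v_0|}.$$

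Consequently,

$$\phi''=J_{\rho\rho}-\frac{J_{\rho t}^2}{J_{tt}}=\frac{\sin^2\vartheta-\vartheta^2}{\pi^2J_{tt}}<0.$$

The function $\phi$ is continuous, so it remains to check the two junctions. As $\rho\uparrow\rho_c$, the quantile $t_\rho$ tends to $Z_{\rho_c}(a_*)$. The cubic equation $Z_{\rho_c}(v)=Z_{\rho_c}(a_*)$ has a triple root, so $v_0\to a_*$. The path closes around $\lambda_1$, and

$$\phi'(\rho)=\frac1{2\pi i}\int_{\bar v_0}^{v_0}\frac{Z_\rho-t_\rho}v\,dv\to\frac{c_1}{\lambda_1}.$$

The slopes therefore match at $\rho_c$. Finally, $\phi(\rho)\le\rho\int\lambda\,d\nu$ for all $\rho$, with equality on $[0,\beta]$. This gives concavity across $\beta$.

**Part (ii).** For $\rho\ge\rho_c$, (14) gives $\tau(\rho)=\rho-c_1-c_2>0$. For $\beta<\rho<\rho_c$, the integrand $-\operatorname{Im}r_\rho$ has the sign of $2\operatorname{Re}v_\rho-\lambda_1-\lambda_2$ inside the support, and this expression increases strictly with $x$. The integral over the whole support is zero, because $r_\rho(\zeta)=O(\zeta^{-2})$. So the integral over $(t_\rho,\infty)$ is positive.

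**Part (iii).** Consider a coordinate of $b_p$ with $a$ arguments equal to $\lambda_1$ and $b=p-a$ arguments equal to $\lambda_2$. By (14), it equals $\sqrt{2/p}\,\rho^{-p/2}\lambda_1^a\lambda_2^b$ times

$$\operatorname{Res}_{x=0}\,x^{-a}(1+x)^{-b}\Big(\rho-\frac{c_1}{x^2}-\frac{c_2}{(1+x)^2}\Big).$$

If $ab=0$, this residue does not depend on $\rho$, because $p\ge2$. Such coordinates contribute nonnegatively to the inner product. If $a,b\ge1$, the residue is

$$(-1)^{a-1}\binom{p-2}{a-1}(\rho-Y_{ab}),\qquad Y_{ab}=p(p-1)\Big(\frac{c_1}{a(a+1)}+\frac{c_2}{b(b+1)}\Big).$$

These coordinates contribute a positive multiple of the average of $(\rho-Y_{ab})(\rho'-Y_{ab})$ under the weights

$$W_{ab}=\frac{c_1^ac_2^b}{a!\,b!\,\big((a-1)!\,(b-1)!\big)^2}.$$

That average is $(\rho-\bar Y)(\rho'-\bar Y)$ plus a variance, where $\bar Y$ is the weighted mean of $Y_{ab}$. It suffices to prove that $\bar Y\le\rho_c$.

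Put

$$\theta=(c_1/\rho_c)^{1/3},\qquad\gamma_{ab}=\binom{a+b-2}{a-1}\theta^{a-1}(1-\theta)^{b-1},\qquad M_p=\sum_{a+b=p}\frac{\gamma_{ab}^3}{ab},$$

where all sums are over $a,b\ge1$. Then $\sum_{a+b=p}W_{ab}=c_1c_2\rho_c^{p-2}M_p/((p-2)!)^3$. Also $W_{ab}Y_{ab}=p(p-1)(aW_{a+1,b}+bW_{a,b+1})$. Hence

$$\bar Y=p(p-1)^2\,\frac{\sum_{a+b=p+1}W_{ab}}{\sum_{a+b=p}W_{ab}}=\rho_c\,\frac p{p-1}\,\frac{M_{p+1}}{M_p}.$$

Pascal's rule reads $\gamma_{ab}=\theta\gamma_{a-1,b}+(1-\theta)\gamma_{a,b-1}$. Convexity of the cube gives

$$M_{p+1}\le\sum_{a+b=p}\frac{\gamma_{ab}^3}{ab}\Big(\frac{\theta a}{a+1}+\frac{(1-\theta)b}{b+1}\Big)\le\frac{p-1}pM_p.$$

Thus $\bar Y\le\rho_c$. ∎

### B.4 Proof of Theorem 3

**Step 1: freezing the threshold.** Let $m/N\to\rho>\beta$. We claim that

$$\max_{|\Omega|=m}\big|\operatorname{KF}(S_\Omega)-N\phi_N(m/N)-T_{f_\rho}(\Omega)\big|=o_P(\sqrt N).\tag{15}$$

Fix a small $\varepsilon>0$. Choose a compact interval $\mathcal I\subset(0,B)$ whose interior contains every possible choice of $t_\rho$. We can make $\mu_\rho(\mathcal I)$ arbitrarily small. Then a single $\omega$ in Lemma 4 works for all the functions $((x-s)_+-f_\rho)\chi$ with $s\in\mathcal I$.

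Apply Lemmas 3, 4 and 5, with a union bound over all $\Omega$ and over a grid of mesh $1/N$ in $\mathcal I$. The statistics are $O(N)$-Lipschitz in $s$. So, with probability tending to one,

$$|T_{(x-s)_+}(\Omega)-T_{f_\rho}(\Omega)|\le3\varepsilon\sqrt N\quad\text{for all }s\in\mathcal I\text{ and all }|\Omega|=m.$$

By (11), the convex function $ds+\operatorname{tr}(S_\Omega-s)_+$ is larger at the endpoints of $\mathcal I$ than at $t_\rho$, for all $\Omega$ at once. Its minimum therefore lies in $\mathcal I$. The same is true of the deterministic function that defines $\phi_N(m/N)$. Now (15) follows from (5).

**Step 2: one type at a time.** Let $V_N(Q)$ be the maximum of $\sum_k\operatorname{KF}(S_{C_k})$ over partitions of type $Q$, and put

$$\mathcal G_N(Q)=N^{-1/2}\big(\operatorname{Med}V_N(Q)-KN\phi_N(1/K)\big),$$

where $\operatorname{Med}$ denotes a median. Let $\rho_{*,N}$ be the value of $\rho_*$ for the parameters $(d/N,n/N)$. By Proposition 3(i), any nonnegative $\rho_k$ with sum one satisfy

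$$\sum_k\phi_N(\rho_k)\le K\phi_N(1/K),\quad\text{with equality if and only if }\min_k\rho_k\ge\rho_{*,N}.\tag{16}$$

The same holds for $\phi$ and $\rho_*$.

Suppose that $Q_N\to Q\in\mathcal Q$. Since $\rho_*>\beta$, we may combine (15) with Propositions 1 and 2. Writing $\rho_{k,N}$ for the row sums of $Q_N$, we get

$$\mathcal G_N(Q_N)=\mathcal G(Q)+\sqrt N\Big(\sum_k\phi_N(\rho_{k,N})-K\phi_N(1/K)\Big)+o(1).$$

By (16), $\limsup\mathcal G_N(Q_N)\le\mathcal G(Q)$. Since $\rho_{*,N}\to\rho_*$, every $Q\in\mathcal Q$ is a limit of types whose row sums are at least $\rho_{*,N}-O(1/N)$. Along such a sequence, $\mathcal G_N(Q_N)\to\mathcal G(Q)$.

Suppose instead that $Q_N\to Q\notin\mathcal Q$. For parts with $\rho_k>0$, use (11) and (5) with a fixed, nearly optimal $s$. For parts with $\rho_k=0$, use $\operatorname{KF}(S_\Omega)\le B|\Omega|$. This gives

$$V_N(Q_N)\le N\sum_k\phi(\rho_k)+o_P(N).$$

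By (16), $\mathcal G_N(Q_N)\to-\infty$.

**Step 3: all types at once.** The conclusions of Step 2 hold along subsequences, and the types lie in a compact set. It follows that $\mathcal G$ is upper semicontinuous and that $\max\mathcal G_N\to\max_{\mathcal Q}\mathcal G$. It also follows that every limit point of types with $\mathcal G_N(Q_N)\ge\max\mathcal G_N-o(1)$ maximizes $\mathcal G$.

Finally,

$$\sqrt{V_N(Q)}=\max_{U,C}\Big(\frac1N\sum_k\sum_{i\in C_k}\|U_k^T\mathbf z_i\|^2\Big)^{1/2}$$

is $O(N^{-1/2})$-Lipschitz and has median $O(\sqrt N)$. There are only polynomially many types. By (G1), with probability tending to one, $|V_N(Q)-\operatorname{Med}V_N(Q)|=O(N^{1/4})$ for all of them. Together with (5), this proves the theorem. ∎

### B.5 Proof of Corollary 1

**Part (i).** Let $Q\in\mathcal Q$ have error $\ell$. The cluster matched to the smallest class has proportion at least $\rho_*$. This gives the lower bound.

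For the upper bound, suppose that $\min_l\alpha_l\ge\rho_*$. Then $\operatorname{diag}(\alpha_l)\in\mathcal Q$, and $\mathcal G$ vanishes there. We may assume that $\ell>0$.

There are at most $\exp(CN\ell\log(e/\ell))$ partitions of type $Q$, and any two of them differ in at most $2\ell N$ points. By (7), the increments of $H$ on this family have variance at most $C\ell$. Therefore

$$\mathcal E(Q)\le C\ell\sqrt{\log(e/\ell)}.$$

Put $\ell'=\sum_k(\rho_k-\max_lQ_{kl})$. If $\ell'<\min_l\alpha_l$, then assigning each cluster to its largest class is a bijection, so $\ell\le\ell'$. In every case $\ell\le C\ell'$. By Proposition 3(ii), the second term of $\mathcal G$ is at least $c\Lambda_{\min}\ell'$ in absolute value. A maximizer of $\mathcal G$ thus satisfies

$$c\Lambda_{\min}\ell\le C\ell\sqrt{\log(e/\ell)},$$

which is the stated bound.

**Part (ii).** Parametrize $Q$ by $\rho=\rho_1$ and $q=2(Q_{11}-Q_{12})$, so that $\ell=(1-|q|)/2$. We have $Q_{k1}Q_{k2}=\rho_k^2/4-q^2/16$. By Proposition 3(ii), $\tau(\rho)+\tau(1-\rho)$ is constant on $\mathcal Q$. Up to an additive constant,

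$$\mathcal G=\mathcal E(\rho,q)+\Lambda s(\rho)q^2,\qquad s(\rho)=\frac1{16}\sum_k\frac{\tau(\rho_k)}{\rho_k^2}>0.$$

Let $V(\Lambda)$ be the maximum of this expression, and set $\Lambda_c=\sup\{\Lambda:V(\Lambda)=V(0)\}$. Taking $q=1$ shows that $\Lambda_c<\infty$.

If $\Lambda<\Lambda_c$, every maximizer has $q=0$, since otherwise $V$ would increase immediately. If $\Lambda>\Lambda_c$, every maximizer satisfies $\Lambda s(\rho)q^2\ge V(\Lambda)-V(0)>0$.

To bound $\Lambda_c$ from below, we apply the second moment argument of [18] to the Gaussian model. Fix $\rho$, take $N$ even, and encode two equal classes by a uniformly random balanced vector $x\in\{\pm1\}^N$. Let $e\in L^2(\nu^{\otimes2})$ be the normalized indicator of $\{(\lambda_1,\lambda_2),(\lambda_2,\lambda_1)\}$. Then $\langle e,b_2^k\rangle=\sqrt{2c_1c_2}\,\tau(\rho_k)/\rho_k$.

In (2), shift $g_{ij}(b)$ by $(2N)^{-1/2}x_ix_j\langle e,b\rangle$. This adds $(4\sqrt{c_1c_2}\,s(\rho)q^2+o(1))\sqrt N$ to $H(C)$. The likelihood ratio of the shifted law has second moment $\mathbb E\exp(\langle x,x'\rangle^2/2N)$, where $x'$ is an independent copy of $x$. This is at most polynomial in $N$, because

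$$\mathbb P(\langle x,x'\rangle=Nu)\le(N+1)e^{-Nu^2/2}.$$

The variable $N^{-1/2}\max_{|C_1|=\lfloor\rho N\rfloor}H(C)$ concentrates with exponentially small failure probability. It therefore has the same limit before and after the shift. Hence $V(4\sqrt{c_1c_2})=V(0)$, which is the stated lower bound.

**Part (iii).** Now $\rho=1/2$. Encode $C$ by $\sigma\in\{\pm1\}^N$. On bisections, (3) equals the stated mixture at $R=\langle\sigma,\sigma'\rangle/N$. This mixture has nonnegative coefficients, so $H$ extends to the usual Ising Hamiltonian on the whole cube.

Let $\sigma$ maximize $N^{-1/2}H(\sigma)+h\langle\sigma,x\rangle/N$ on the cube, with ties broken uniformly. The vector $(\sigma_ix_i)_i$ is exchangeable, so $\sum_i\sigma_i=O_P(\sqrt N)$. By the continuity argument of Section A.5, restricting to bisections does not change the limit. Hence

$$\mathcal P(h)=\max_q\{\mathcal E(1/2,q)+hq\}.$$

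Finally, $s(1/2)=\tau/2$ and $q^2=\max_{q'}(2qq'-q'^2)$, with equality at $q'=q$. So every maximizer of $\mathcal E(1/2,q)+\Lambda\tau q^2/2$ also maximizes the even function $\mathcal P(\Lambda\tau q)-\Lambda\tau q^2/2$. ∎

## C Auxiliary Facts

Let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors, and let $F,G$ be Lipschitz functions.

**(G1) Gaussian concentration** [20]. If $F$ is $L$-Lipschitz, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2L^2/2}$. We also have the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, which extends to polynomials, and the Maurey–Pisier inequality

$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}.$$

**(G2) Covariance identity** [8, 19].

$$\operatorname{Cov}(F,G)=\int_0^1\mathbb E\big\langle\nabla F(t\mathbf g+\sqrt{1-t^2}\,\mathbf g'),\nabla G(\mathbf g)\big\rangle\,dt.$$

**(G3) Slepian's inequality.** Suppose that two centered Gaussian vectors have the same variances, and that every covariance of the first is at most the corresponding covariance of the second. Then the expected maximum of the first is at least that of the second.

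**(G4) Concentration on rotation groups** [16, Chapter 5]. Let $F$ be $L$-Lipschitz in the Frobenius norm on $SO(d_1)\times SO(d_2)$, with $d_1,d_2\ge3$. Under Haar measure,

$$\mathbb Ee^{s(F-\mathbb EF)}\le\exp\big(Cs^2L^2/\min\{d_1,d_2\}\big).$$
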